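\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\p}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Approximating piecewise-smooth systems without new jumps:\\ a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural model of a switching system should jump only where the system switches.
Murari, Jansson, Budd and Sch\"onlieb introduced a class of networks with this
property and proved that it approximates every piecewise-smooth vector field
uniformly on compact sets, off the switching hyperplanes. Their proof invokes
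universal approximation in each region and assembles the resulting networks with
indicators and gates. We prove the same theorem by writing down a single network
with three hidden ReLU layers, whose output is a convex combination of nearby
values of the field from the correct region. The argument uses no universal
approximation theorem, extension theorem or closure property of network classes.
It needs only uniform continuity and the existence of finite nets in bounded sets.
\end{abstract}

\section{Introduction}\label{sec:intro}

A room just below the set point of its thermostat warms up, and a room just above
it cools down. The two states are almost identical, yet their rates of change are
far apart. To predict such a rate from nearby measurements, one should average
only those taken on the same side of the switch.

This observation is enough to prove the main approximation theorem of Murari,
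Jansson, Budd and Sch\"onlieb \cite[Theorem~4.2]{MJBS}. Their networks receive the
state, the time, and a binary code recording on which side of each switching
hyperplane the state lies. The theorem says that these networks approximate any
piecewise-smooth vector field with that switching geometry. The proof in
\cite{MJBS} applies the universal approximation theorem in each region, builds a
network for the indicator of the region, and combines the two through an exact
gating theorem \cite[Theorem~4.1]{MJBS}. Adding up the gated networks then requires
depth padding, parallelisation, and the linearity of the class
\cite[Lemma~4.1 and Proposition~4.3]{MJBS}.

The closest earlier work is that of Hu, Lin and Lai \cite{HLL1,HLL2}. They observed
that a piecewise-continuous function becomes continuous once a region label is
appended to its input. They extend the lifted function by Tietze's theorem and
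appeal to universal approximation. Their argument can be adapted to the class in
\cite{MJBS}, where it avoids the gates and needs only one hidden layer, but it still
leaves the approximation itself to a cited theorem. That theorem has elementary
proofs for deeper networks, such as those of Monico \cite{Monico} for sigmoidal
activations and Sung \cite{Sung} for sigmoidal and ReLU activations, which first
establish separation lemmas and then use them to reduce the error. Explicit networks
have also been built from sample values with step activations \cite{WuXiu}, which
would create new jumps here, and from partitions of unity with approximate
multiplication \cite{Yarotsky}.

\paragraph{Main contribution}
We prove \cite[Theorem~4.2]{MJBS}, under its original hypotheses, from the single
formula \eqref{eq:network}. One convexity estimate replaces both the universal
approximation theorem and the assembly of the regional networks.

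Two ideas are borrowed. Treating the label as an additional coordinate is the idea
of \cite{HLL1,HLL2}. Our weights are an additive variant of the classical telescoping
partition of unity $g_j\prod_{i<j}(1-g_i)$, see \cite[Theorem~2.13]{Rudin}, and we
claim no priority for this variant. It is useful here because it requires neither
products nor quotients of functions, so that ReLU layers compute it exactly. No result
from these references is assumed in the proof.

\paragraph{Outline of the paper}
Section~\ref{sec:background} recalls the vector fields and the networks.
Section~\ref{sec:theory} states and proves the theorem, and records two by-products
of the construction. Section~\ref{sec:conclusion} discusses its scope.

\section{Piecewise-smooth systems and geometry-preserving networks}
\label{sec:background}

We use the setting of \cite[Section~4.2]{MJBS}. Consider a family
$P=\{\p_1,\dots,\p_K\}$ of pairwise disjoint open convex polyhedra
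\[
\p_k=\{x\in\R^d : A_kx<b_k\},\qquad A_k\in\R^{m_k\times d},\quad b_k\in\R^{m_k}.
\]
Inequalities and scalar functions act on vectors entry by entry. Write
$\ReLU(r)=\max\{r,0\}$, and let $\mathcal H(r)$ be $1$ if $r\ge0$ and $0$ otherwise.
Stack the $K$ blocks $b_k-A_kx$ into a vector $T_P(x)$ of length
$d_P=m_1+\dots+m_K$. The \emph{switching code} and the \emph{switching set} are
\[
z_P(x)=\mathcal H(T_P(x))\in\{0,1\}^{d_P},\qquad
\Gamma_P=\{x\in\R^d:\text{some entry of }T_P(x)\text{ is zero}\}.
\]
Off the switching set, an entry of $T_P(x)$ is non-negative exactly when it is
positive. Hence the code determines the region: for $x\notin\Gamma_P$,
\begin{equation}\label{eq:code}
x\in\p_k\quad\Longleftrightarrow\quad
\text{the $k$th block of $z_P(x)$ consists of ones}.
\end{equation}

A \emph{ReLU network} is a composition
$W_L\circ\ReLU\circ\dots\circ W_1\circ\ReLU\circ W_0$ with affine maps $W_\ell$.
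The number $L$ of hidden layers and their widths are arbitrary. A \emph{jump network}
may instead use, in each hidden layer, an activation
$v\mapsto\ReLU(v)+J\odot\mathcal H(v)$, where $J$ is a parameter vector and $\odot$
is the entrywise product \cite{DSP}. Taking $J=0$ shows that ReLU networks are jump
networks.

\begin{definition}[Geometry-preserving class]\label{def:class}
The class $\mathcal F_P^d$ consists of the maps
\[
\mathcal N(x,t)=\Psi\bigl(x,t,\Phi(z_P(x))\bigr),
\]
where $d_1\in\mathbb N$, $\Phi:\R^{d_P}\to\R^{d_1}$ is a jump network, and
$\Psi:\R^{d+1+d_1}\to\R^d$ is a ReLU network.
\end{definition}

Such a map has no jumps outside $\Gamma_P\times\R$, since $\Psi$ is continuous and
$z_P$ is locally constant off $\Gamma_P$.

\begin{definition}[Piecewise-smooth vector field]\label{def:field}
Given a compact set $\Omega\subset\R^d$, we call $F:\Omega\times\R\to\R^d$
\emph{piecewise smooth with respect to $P$} if its restriction to each
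$(\Omega\cap\p_k)\times\R$ is smooth and has a continuous extension $F_k$ to
$\overline{\Omega\cap\p_k}\times\R$.
\end{definition}

\section{Theoretical analysis}\label{sec:theory}

The network below shares one unit of weight among finitely many sample points. The
samples are served in order. The $j$th asks for an amount $g_j$, which is zero unless
the sample is close to the input and has the same code, and receives as much of this
amount as is still available. The weight left after its turn is $q_j$.

\begin{theorem}[Approximation without new jumps, {\cite[Theorem~4.2]{MJBS}}]
\label{thm:main}
Let $P$ be as above, and suppose that the compact set $\Omega\subset\R^d$ satisfies
\[
\Omega\setminus\Gamma_P=\bigcup_{k=1}^K(\Omega\cap\p_k).
\]
If $F:\Omega\times\R\to\R^d$ is piecewise smooth with respect to $P$, then for all
$T>0$ and $\varepsilon>0$ some $\mathcal N\in\mathcal F_P^d$ satisfies
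\[
\sup_{\substack{x\in\Omega\setminus\Gamma_P\\ t\in[0,T]}}
\|F(x,t)-\mathcal N(x,t)\|_\infty<\varepsilon .
\]
\end{theorem}

\begin{proof}
Let $X=(\Omega\setminus\Gamma_P)\times[0,T]$, which we may assume non-empty, and for
$p=(x,t)\in X$ write $\hat p=(x,t,z_P(x))$. By uniform continuity, there is
$\delta\in(0,\frac12]$ such that every $F_k$ changes by at most $\varepsilon/2$ in
$\|\cdot\|_\infty$ between points of the compact set
$\overline{\Omega\cap\p_k}\times[0,T]$ at $\ell^1$-distance less than $2\delta$.
Binary codes at $\ell^1$-distance less than $1$ are equal, and equal codes give the
same region by \eqref{eq:code}. Therefore, for $p,p'\in X$,
\begin{equation}\label{eq:close}
\|\hat p-\hat p'\|_1<2\delta\quad\Longrightarrow\quad
\|F(p)-F(p')\|_\infty\le\varepsilon/2 .
\end{equation}

The set $\{\hat p:p\in X\}$ is bounded, so we can choose $p_1,\dots,p_n\in X$ such
that each of its points is within $\ell^1$-distance $\delta$ of some $\hat p_j$. For
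$u\in\R^{d+1+d_P}$ and $j=1,\dots,n$, set $q_0(u)=1$ and
\begin{equation}\label{eq:network}
\begin{gathered}
g_j(u)=\ReLU\Bigl(2-\frac{\|u-\hat p_j\|_1}{\delta}\Bigr),\qquad
q_j(u)=\ReLU\Bigl(1-\sum_{i=1}^j g_i(u)\Bigr),\\
\Psi(u)=\sum_{j=1}^n\bigl(q_{j-1}(u)-q_j(u)\bigr)F(p_j).
\end{gathered}
\end{equation}
Since $|r|=\ReLU(r)+\ReLU(-r)$ and the vectors $F(p_j)$ are constants, $\Psi$ is a
ReLU network. Its three hidden layers consist, in order, of the entries of the
vectors $\ReLU(\pm(u-\hat p_j))$, of $g_1,\dots,g_n$, and of $q_1,\dots,q_n$. Take
$\Phi=\ReLU$ on $\R^{d_P}$, which fixes binary vectors. The corresponding
$\mathcal N\in\mathcal F_P^d$ satisfies $\mathcal N(p)=\Psi(\hat p)$.

Fix $p\in X$ and put $w_j=q_{j-1}(\hat p)-q_j(\hat p)$. These weights are
non-negative because $g_j\ge0$. By the choice of the samples, some $g_j(\hat p)$ is at
least $1$, so $q_n(\hat p)=0$ and the weights sum to $q_0(\hat p)-q_n(\hat p)=1$.
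Finally, $w_j>0$ forces $g_j(\hat p)>0$, that is, $\|\hat p-\hat p_j\|_1<2\delta$.
Thus \eqref{eq:close} gives
\[
\|F(p)-\mathcal N(p)\|_\infty
=\Bigl\|\sum_{j=1}^n w_j\bigl(F(p)-F(p_j)\bigr)\Bigr\|_\infty
\le\frac{\varepsilon}{2}.
\]
Taking the supremum over $p\in X$ completes the proof.
\end{proof}

\begin{remark}[Exact preservation of convex constraints]
On $(\Omega\cap\p_k)\times[0,T]$, every value of $\mathcal N$ is a convex combination
of values that $F$ takes on the same set. So if $F$ maps this set into a convex set
$C_k$, then so does $\mathcal N$, whatever the tolerance $\varepsilon$. For example, a
linear conservation law $c^\top F=0$, or a bound $a^\top F\ge\nu$ on the velocity
normal to a switching hyperplane, passes to $\mathcal N$ on each such set on which it
holds.
\end{remark}

\begin{remark}[Size of the network]
The hidden layers of $\Psi$ have widths $2n(d+1+d_P)$, $n$ and $n$. Suppose that each
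$F_k$ is $\Lambda$-Lipschitz on $\overline{\Omega\cap\p_k}\times[0,T]$, from
$\|\cdot\|_1$ to $\|\cdot\|_\infty$, with $\Lambda>0$. We may then take
$\delta=\min\{1/2,\varepsilon/(4\Lambda)\}$. Enclose $\Omega\times[0,T]$ in a cube of
side $D$ and cut each side into $\lceil(d+1)D/\delta\rceil$ equal parts, so that the
subcubes have $\ell^1$-diameter at most $\delta$. In each subcube, choose one point of
$X$ for each code occurring there. These samples meet the requirement of the proof,
and if $z_P$ takes $Z$ values on $\Omega\setminus\Gamma_P$, their number satisfies
\[
n\le Z\,\bigl\lceil(d+1)D/\delta\bigr\rceil^{d+1}.
\]
Hence $\mathcal O(\varepsilon^{-(d+1)})$ neurons suffice as $\varepsilon\to0$. The
$d_P$ additional coordinates do not affect the exponent.
\end{remark}

\section{Discussion and conclusion}\label{sec:conclusion}

The approximation theorem of \cite{MJBS} follows from local averaging. Appending the
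switching code moves different regions at least unit distance apart, and three ReLU
layers then average nearby samples. The proof also shows that the trainable jumps in
$\Phi$ are not needed for universality, and that continuity of the pieces up to the
boundary can replace smoothness. The shape of the regions enters only through
\eqref{eq:code}, so the argument applies equally to curved interfaces when the network
is given a binary code that determines the region.

The construction is chosen for the simplicity of its proof, and we make no claim that
its depth or width is optimal. Like the original theorem, it takes the switching
geometry as given. Recovering that geometry from noisy trajectories and training the
network are separate problems, for which we refer to \cite{MJBS}.

\end{document}
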